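\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\overline{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of an Unknown Parameter Set in\\ Finitely Parameterized Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finitely parameterized multi-armed bandits in which the set of possible parameters is not given and must be learned from the users being served. There are $N$ users, who arrive in an arbitrary order and stay for $T$ steps each. Their parameters take at most $M$ values. We propose an algorithm that knows only $T$ and the number of arms. Its total regret is at most $1+o(1)$ times that of the best policy that knows the parameter set and the frequencies of its elements, plus $o(1)$ per user, plus a one-time price. For Gaussian rewards and a fixed number of arms, we determine the smallest possible price up to logarithmic factors, for every $M$ and every lower bound on the optimality gaps. The price is $MT$ when $M\le\sqrt T$. For constant gaps it stops growing at $T^{3/2}$, even if all users are different. In particular, bounded regret per user does not require knowledge of the parameter set once $N$ is somewhat larger than $MT$. For a fixed parameter set and only $N=T^\alpha$ users, $0<\alpha<1$, we show that the regret per user is logarithmic and find its exact constant. This constant interpolates between the bound of Lai and Robbins and that of Agrawal, Teneketzis and Anantharam.
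\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses among arms with unknown mean rewards. It must try apparently inferior arms often enough to be sure that they are inferior. Lai and Robbins \cite{LR} showed that, in the absence of further information, this costs a regret of order $\log T$ over $T$ steps.

The cost can be much smaller when the mean rewards are determined by a parameter in a known finite set $\Theta$. Agrawal, Teneketzis and Anantharam \cite{ATA} found the optimal coefficient of $\log T$ in this setting. Panaganti and Kalathil \cite{PK} gave a simple algorithm, FP-UCB, whose regret is bounded whenever no parameter can be confused with the true one. Their motivation is a recommendation system in which $\Theta$ lists the types of users, so that the system only has to recognize the type of a newcomer.

A real system is not handed this list. It must learn the list from earlier users, whose types it never observes, and it incurs regret while doing so. Bounded regret is also very sensitive to errors in the list. A policy with bounded regret eventually stops exploring, so a user whose type is missing from the list can cost a regret of order $T$. We ask whether the benefit of a finite parameter set survives when the set must be learned, and what the learning costs.

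\medskip
{\bf Our contribution:} We let $N$ users arrive one after another. We compare the total regret with $\OPT$, the total regret of the best single-user policy chosen with knowledge of the types that occur and of their frequencies. We propose an algorithm, UP-FTRL (follow the regularized leader with an unknown parameter set), with expected regret at most
\[
(1+o(1))\,\OPT+o(1)\,N+\widetilde O(P).
\]
Here $o(1)$ is $1/\log T$, and the price $P$ does not depend on $N$. If there are at most $M$ types, then $P\le MT$. The types need not be separated or linearly independent, they may be arbitrarily rare, and they may arrive in any order. The algorithm is not told $M$.

We give a formula for $P$ in terms of $T$, $M$ and the smallest optimality gap, and we prove a matching lower bound for all values of these quantities. The lower bound holds even if the agent may lose any constant factor against $\OPT$ and any constant amount per user. The formula shows that finiteness of the parameter set is not essential: with constant gaps, an arbitrary population is no harder to learn than one with $\sqrt T$ types.

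We also describe what happens with too few users. For a fixed parameter set and $N=T^\alpha$ users, we find the optimal coefficient of $\log T$ in the regret per user. If the set would permit bounded regret when known, this coefficient is exactly $1-\alpha$ times the Lai--Robbins constant. For every such set, the passage from logarithmic to bounded regret therefore occurs at $N=T^{1+o(1)}$.

\medskip
{\bf Related work:} Bandits with a known parameter set are studied in \cite{ATA,GL,LM,PK,JZ}. Recently, \cite{CMJ} weakened the required knowledge to a partial order of the arms for each type. The closest earlier work is that of Azar, Lazaric and Brunskill \cite{ALB}, who introduced sequential transfer with a finite set of models. They assume i.i.d.\ users, a known number of types and linearly independent mean vectors. Their bound depends on the conditioning of the population, and it approaches the bound for a particular optimistic policy, which is logarithmic in general. We remove these assumptions, compete with the best policy and prove lower bounds.

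Kwon et al.\ \cite{KECM} compete with the best policy without separation assumptions. Their sample complexity is polynomial in the number of arms, which we keep fixed, but exponential in $\min(M,T)$. Rimon, Tamar and Adler \cite{RTA} assume that the parameters of $N$ training tasks are revealed exactly. For $M$ types their excess regret is $\widetilde O(T\sqrt{M/N})$, which is bounded after about $MT^2$ tasks. We need about $MT$ users, with bandit feedback only and with the cost of learning included. The papers \cite{MM,PSSJ} consider users who are present simultaneously, and \cite{KKZ,BKZS} learn a parametric prior for Thompson sampling. Our benchmark is the bandit analogue of the one used in compound decision theory \cite{Rob,Han}.

Several of our tools are borrowed. They are arm elimination \cite{EMM}, Gaussian rounding to a lattice \cite{Pei}, online learning over occupancy measures \cite{ZN} with a logarithmic barrier \cite{LLWZ}, and optimism about unvisited states \cite{BT}. The lower bound uses arms that encode the type, as in \cite{JZ}. The policy for $N=T^\alpha$ follows the estimate, test and commit scheme of \cite{ATA,LS17,DM}.

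\section{Problem Formulation}

There are $L\ge2$ arms, and $[L]=\{1,\dots,L\}$. We identify a parameter with its vector of means $\theta\in[0,1]^L$. Under $\theta$, each selection of arm $i$ gives an independent $\mathcal N(\theta_i,1)$ reward. Let $\mu^*(\theta)=\max_i\theta_i$ and $\Delta_i(\theta)=\mu^*(\theta)-\theta_i$. The \emph{gap} of $\theta$ is the difference between its two largest coordinates. If the gap is positive, the best arm is unique and is denoted by $a^*(\theta)$.

A \emph{policy} $\pi$ is a possibly randomized rule for selecting arms for one user during $T$ steps. Its regret is
\[
R(\pi,\theta)=\E_\theta\Big[\sum_{t=1}^T\Delta_{a(t)}(\theta)\Big],
\]
where $a(t)$ is the arm selected at step $t$.

The agent serves users $j=1,\dots,N$ in turn, for $T$ steps each. Their parameters $\theta^1,\dots,\theta^N$ are fixed in advance and are never revealed. The agent remembers all earlier actions and rewards. Let $\Reg$ be the sum of $\Delta_{a(t)}(\theta^j)$ over all users and all steps. The benchmark is
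\[
\OPT=\inf_\pi\sum_{j=1}^NR(\pi,\theta^j).
\]
The policy in this infimum may be tailored to the set $\{\theta^1,\dots,\theta^N\}$ and to the frequencies of its elements. If the users are drawn i.i.d.\ from a prior, then $\E[\OPT]$ is at most $N$ times the optimal Bayes regret.

For $M\in\{2,3,\dots,\infty\}$ and $\Delta\in[0,1/4]$, let $\cU(M,\Delta)$ be the set of finite sequences of parameters that take at most $M$ distinct values, each with gap at least $\Delta$. Thus $\cU(\infty,0)$ contains every sequence.

For a finite set $\Theta$ of parameters with positive gaps, the \emph{confusion set} of $\theta\in\Theta$ is, as in \cite{PK},
\[
B(\theta)=\{\theta'\in\Theta:\ a^*(\theta')\ne a^*(\theta),\ \theta'_{a^*(\theta)}=\theta_{a^*(\theta)}\}.
\]

\section{FTRL Algorithm for an Unknown Parameter Set}

This section contains the algorithm and the main theorems. We begin by reducing the choice of a policy to the choice of a point in a polytope. Throughout, $T$ is larger than a constant that depends only on $L$, and we use this without comment in numerical inequalities. Put
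\[
\ell=\log T,\qquad \gamma=\ell^{-2},\qquad H=\ell^4,\qquad \delta=T^{-10},\qquad \sigma^2=1+\ell^{-14},\qquad t_0=\lceil\gamma T\rceil .
\]
Let $\varphi_v$ be the density of $\mathcal N(0,v)$.

\medskip
{\bf Batches and rounding.} Arms are selected in batches. If an arm has been selected $n$ times, its next batch has size $b(n)=\max\{1,\lfloor\gamma n\rfloor\}$. An arm completes $O(\ell^3)$ batches before its count exceeds $2T$, so all arms together complete fewer than $H$.

For each arm we keep its count $n_i$ and a rounded sum $S_i$ of its rewards. After a batch of size $b$ with total reward $X$, we put $h=\ell^{-8}\sqrt b$ and replace $S_i$ by the point $z\in h\mathbb Z$ with probability
\begin{equation}\label{eq:round}
(1-\delta)\,h\,\varphi_{\ell^{-14}b}(z-S_i-X).
\end{equation}
With the remaining probability the rounding fails. Integrating over $X$ shows that, under $\theta$, the new sum equals $z$ with probability exactly
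\begin{equation}\label{eq:trans}
(1-\delta)\,h\,\varphi_{\sigma^2b}(z-S_i-b\theta_i).
\end{equation}

{\bf States.} A state is a triple $s=(n,S,A)$, where $A\subseteq[L]$ is the set of \emph{active} arms. The initial state is $s_\varnothing=(0,0,[L])$. Let $\hat\mu_i=S_i/n_i$ and $U_i^\pm=\hat\mu_i\pm\ell^3/\sqrt{n_i}$, with $U_i^\pm=\pm\infty$ if $n_i=0$. Define
\[
\lmu(s)=\max_{i\in[L]}U_i^-,\qquad \umu(s)=\max_{i\in A}U_i^+ .
\]
After each batch, all arms with $U_i^+<\lmu$ are removed from $A$. We also define
\[
t(s)=\sum_in_i,\quad m(s)=\min_{i\in A}n_i,\quad c(s)=\sum_{i:\,n_i>0}n_i\,(\lmu-U_i^+)_+,\quad \rho(s)=\max\{1,\ell^{-6}c(s)\}.
\]
The quantity $c(s)$ is the regret that the data prove to have been incurred.

\medskip
{\bf Runs.} A state is \emph{terminal} if $t(s)\ge(1-4\gamma)T$. At any other state, the arm for the next batch is chosen as follows.
\begin{enumerate}
\item[(i)] If $|A|=1$, the active arm is chosen.
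\item[(ii)] If $|A|\ge2$ and $m(s)+1<\rho(s)^2$, the first active arm with count $m(s)$ is chosen.
\item[(iii)] Otherwise the state is \emph{free}, and any arm in $[L]$ may be chosen.
\end{enumerate}
Rule (ii) spends a small fraction of the proven regret on comparing the active arms. The initial state is free, and every free state satisfies
\begin{equation}\label{eq:e}
\sqrt T\ \le\ e(s):=\frac{T}{\sqrt{m(s)+1}}\ \le\ \frac T{\rho(s)} .
\end{equation}

A \emph{strategy} chooses the arms at free states, using the past states and independent randomness. A \emph{run} of a strategy starts at $s_\varnothing$ and proceeds until it reaches a terminal state or \emph{fails}. It fails if a rounding fails, if some $|S_i|$ exceeds $2T$, or if $A$ becomes empty. This part takes at most $(1-3\gamma)T\le T-2t_0$ steps. After a terminal state $s$, the remaining arms are drawn i.i.d.\ with probabilities $n_i/t(s)$. After a failure, arm $1$ is used. From now on we consider only states that some strategy can reach. Along a run, $m(s)$ never decreases, so $e(s)$ never increases.

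Let $r_\theta(s)=\sum_in_i\Delta_i(\theta)$. The \emph{cost} of a run is $F=T\,r_\theta(s)/t(s)$ if it reaches the terminal state $s$, and $F=T$ if it fails. The expected regret of a run over $T$ or fewer steps is at most $\E_\theta[F]$.

The \emph{occupancy} $x(s,i)$ of a strategy is the probability, under the parameter $0$, that it visits $s$ and chooses $i$ there. It is defined for all non-terminal states $s$ and all arms $i$ allowed at $s$. Let $\cX$ be the set of all occupancies. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:lin}
The probabilities \eqref{eq:round} sum to a number in $[1-2\delta,1]$. The set $\cX$ is a polytope with at most $T^{2L}$ coordinates. Each $x\in\cX$ is the occupancy of the strategy that chooses $i$ at $s$ with probability proportional to $x(s,i)$. Under $\theta$, any strategy with occupancy $x$ visits $s$ and chooses $i$ with probability $x(s,i)\Lambda_\theta(s)$, where
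\[
\Lambda_\theta(s)=\exp\Big(\sigma^{-2}\sum_i\big(\theta_iS_i-n_i\theta_i^2/2\big)\Big).
\]
Consequently $J(x,\theta):=\E_\theta[F]$ depends on the strategy only through $x$, and is linear in $x$.
\end{lemma}

We identify $x$ with the strategy described in the lemma. Let $\bar x(s,i)=\max_{x\in\cX}x(s,i)>0$. For a set $\cK$ of free states, define the nonnegative regularizer
\[
\psi_\cK(x)=\sum_{s\in\cK}\frac1{\lambda_s}\sum_{i\in[L]}\log\frac{\bar x(s,i)}{x(s,i)},\qquad \lambda_s=\frac{\rho(s)}{\ell^{16}\,T}.
\]
UP-FTRL is given in Algorithm \ref{alg}. Each update is a convex program of size polynomial in $T$.

\begin{algorithm}[ht]
\caption{UP-FTRL}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\cK=\{s_\varnothing\}$ and $G=0$
\FOR{users $j=1,2,\dots$}
\STATE Let $x_j$ be the least-norm minimizer of $\langle x,G\rangle+\psi_\cK(x)$ over $\cX$
\STATE Independently, with probability $\gamma$, declare user $j$ a \emph{probe}
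\IF{user $j$ is not a probe}
\STATE Serve the user with a run of $x_j$
\ELSE
\STATE Use a run of $x_j$ for the first $t_0$ steps. Let $Y_0$ be its average reward, projected onto $[0,1]$
\STATE Use a new run of $x_j$ (the \emph{main run}) for the other $T-t_0$ steps. Let $Y$ be the average of its last $t_0$ rewards. Let $s_1,\dots,s_q$ be its free states and $i_1,\dots,i_q$ the arms chosen there
\STATE For $k\le q$, let $V_k$ be the projection of $Y_0$ onto $[\lmu(s_k),\umu(s_k)]$. Let $V_{q+1}=Y$
\STATE Let $D_k=T(V_k-V_{k+1})$. Let $\beta_k=\ell^{11}e(s_{k+1})$ if $k<q$ and $s_{k+1}\notin\cK$, and $\beta_k=0$ otherwise
\FOR{each $k$ with $s_k\in\cK$}
\STATE Let $Z_k$ be the projection of $D_k-\beta_k$ onto $[-1/(2\lambda_{s_k}),\,1/(2\lambda_{s_k})]$
\STATE $G(s_k,i_k)\leftarrow G(s_k,i_k)+Z_k/x_j(s_k,i_k)$
\ENDFOR
\STATE $\cK\leftarrow\cK\cup\{s_1,\dots,s_q\}$
\ENDIF
\ENDFOR
\end{algorithmic}
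\end{algorithm}

The short first run of a probe is the key step. Total rewards differ by order $T$ from one user to another, so a direct comparison of strategies to within a constant would need about $T^2$ users. The first run gives a baseline $Y_0$ for the \emph{same} user. Its bias does not depend on the main run, so the bias cancels when two strategies are compared. Its error is controlled by the current regret of the algorithm. This reduces the variance from $T^2$ to about $T$ times one plus that regret. The projections $V_k$ reduce it further at states with large $\rho$. The bonus $\beta_k$ allows the algorithm to pay only for the states that it actually meets.

To state the result, define
\begin{equation}\label{eq:P}
P(T,M,\Delta)=\max_{1\le\rho\le\min\{\sqrt T,\,1/\Delta\}}\ \frac T\rho\,\min\big\{M,\ \sqrt T\,\rho^{(L-2)/2}\big\},
\end{equation}
where $1/0=\infty$.

\begin{theorem}\label{thm:up}
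There are constants $c_L=O(L)$ and $T_0(L)$ such that the following holds for $T\ge T_0(L)$. For all $M$, $\Delta$ and $N$, and every sequence in $\cU(M,\Delta)$ of length $N$, the UP-FTRL algorithm satisfies
\[
\E[\Reg]\le\Big(1+\frac1{\log T}\Big)\OPT+\frac N{\log T}+(\log T)^{c_L}\,P(T,M,\Delta).
\]
\end{theorem}

\begin{remark}[Comparison with a known parameter set]\label{rem:bounded}
Let the users come from a finite set $\Theta$ with positive gaps and empty confusion sets. If $\Theta$ is known, some policy has regret at most a constant $D(\Theta)$ for all $T$ and all $\theta\in\Theta$. This is \cite[Theorem 1]{PK} for bounded rewards, and it follows from \cite[Theorem 3]{LM} for Gaussian rewards. Since $P\le MT$, Theorem \ref{thm:up} gives
\[
\frac{\E[\Reg]}N\le D(\Theta)+\frac{D(\Theta)+2}{\log T}\qquad\text{for all }N\ge MT(\log T)^{c_L+1},
\]
where $M=\max\{2,|\Theta|\}$. Thus bounded regret is retained, with the same constant, by an algorithm that knows nothing about $\Theta$. The regret bound of any other policy designed for a known set transfers in the same way.
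\end{remark}

\begin{remark}[Size of the price]
If $M\le\sqrt T$, then $P=MT$. If $L\le4$, then $P=T\min\{M,\sqrt T\}$ for every $\Delta$. The same formula holds up to a constant factor for every $L$ when $\Delta>0$ is fixed. With no restriction at all on the users, $P=T^{\max\{3/2,\,(L+2)/4\}}$.
\end{remark}

The next theorem shows that the price cannot be reduced. Its proof is in the appendix.

\begin{theorem}[Lower bound]\label{thm:low}
There is $c'_L=O(L)$ such that the following holds for every $C\ge1$ and all $T\ge T_0(L,C)$. For all $M$ and $\Delta$ there is an $N$ such that every algorithm, even one that knows $M$, $\Delta$ and $N$, satisfies
\[
\E[\Reg]\ge C\,(\OPT+N)+(\log T)^{-c'_L}\,P(T,M,\Delta)
\]
on some sequence in $\cU(M,\Delta)$ of length $N$.
\end{theorem}

Theorem \ref{thm:low} concerns the worst case. We now fix the parameter set and give the exact regret when there are too few users. Let $0<\alpha<1$ and $N=\lceil T^\alpha\rceil$, and let $T\to\infty$. Call $\Theta$ \emph{admissible} if it is a finite subset of $(0,1)^L$ whose elements have positive gaps. Call an algorithm \emph{uniformly good} if, for every admissible $\Theta$ and every $a>0$, its largest expected regret over sequences in $\Theta^N$ is $o(NT^a)$. For $\theta\in\Theta$, with $i$ ranging over the arms other than $a^*(\theta)$, define
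\begin{equation}\label{eq:LP}
\kappa_\alpha(\theta)=\min_w\sum_iw_i\Delta_i(\theta)\quad\text{subject to}\quad
\begin{cases}
w_i\Delta_i(\theta)^2/2\ge1-\alpha&\text{for all }i,\\[2pt]
\sum_iw_i(\theta_i-\theta'_i)^2/2\ge1&\text{for all }\theta'\in B(\theta).
\end{cases}
\end{equation}

\begin{theorem}[Exact regret with few users]\label{thm:few}
(a) Let the users be i.i.d.\ from a distribution $\nu$ with admissible support $\Theta$. Every uniformly good algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\E[\Reg]}{N\log T}\ge\sum_{\theta\in\Theta}\nu(\theta)\,\kappa_\alpha(\theta).
\]
(b) There is an algorithm that knows only $L$, $T$ and $\alpha$ such that, for every admissible $\Theta$ and uniformly over sequences in $\Theta^N$,
\[
\E[\Reg]\le\Big(\sum_{j=1}^N\kappa_\alpha(\theta^j)+o(N)\Big)\log T .
\]
\end{theorem}

This theorem is also proved in the appendix.

\begin{remark}[From logarithmic to bounded regret]
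At $\alpha=0$ the first constraints in \eqref{eq:LP} imply the second, and the value is the Lai--Robbins constant $\sum_i2/\Delta_i(\theta)$. At $\alpha=1$ the program is that of \cite{ATA,GL} for a known set. If $B(\theta)$ is empty, then $\kappa_\alpha(\theta)=(1-\alpha)\sum_i2/\Delta_i(\theta)$. Hence a uniformly good algorithm cannot have bounded regret per user for any $\alpha<1$. By Remark \ref{rem:bounded}, bounded regret per user is achieved for every $\alpha>1$ when all confusion sets are empty.
\end{remark}

\section{Analysis of the UP-FTRL Algorithm}

We now prove Theorem \ref{thm:up}. When $\theta$ is fixed, we omit it from $\mu^*$, $\Delta_i$ and $r$.

A batch of size $b$ on arm $i$ is \emph{regular} if its rounding succeeds and the increment of $S_i$ differs from $b\theta_i$ by at most $\ell\sqrt b$. A run is regular if all its batches are. A state is \emph{consistent} with $\theta$ if $|S_i-n_i\theta_i|\le\ell^3\sqrt{n_i}$ for all $i$ and $A$ contains every best arm of $\theta$. Put
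\[
\omega(s)=\frac{6\ell^3}{\sqrt{m(s)+1}},\qquad\text{so that}\qquad T\omega(s)=6\ell^3e(s).
\]
The following facts are proved in the appendix.

\begin{lemma}\label{lem:reg}
Under $\theta$, each batch is regular with conditional probability at least $1-3\delta$. A regular run does not fail, and all its states are consistent with $\theta$. Moreover:
\begin{enumerate}
\item[(a)] At a consistent state, $\lmu\le\mu^*\le\umu$ and $(\lmu-U_i^+)_+\le\Delta_i$ for all $i$. Hence $c(s)\le r(s)$.
\item[(b)] At a consistent state, $\min\{1,\umu-\lmu\}\le\omega(s)$, and $\Delta_i\le\omega(s)$ for all $i\in A$.
\item[(c)] If $s$ is the last free state of a regular run, then $F\le10\ell^6e(s)$.
\end{enumerate}
\end{lemma}

The proof of the theorem rests on three propositions. The first says that little is lost by restricting attention to $\cX$.

\begin{proposition}\label{prop:sim}
For every policy $\pi$ there is $x^\pi\in\cX$ such that, for all $\theta\in[0,1]^L$,
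\[
J(x^\pi,\theta)\le(1+8\gamma)R(\pi,\theta)+T^{-2}.
\]
\end{proposition}

\begin{proof}
We construct a strategy that simulates $\pi$ on artificial rewards. Let $b_k$ be the size of the $k$th batch of an arm, let $h_k=\ell^{-8}\sqrt{b_k}$, and let $S_{i,k}$ be the rounded sum of arm $i$ after this batch. Let $S'_{i,k}$ be $S_{i,k}$ plus an independent uniform variable on $[0,h_k)$, with $S_{i,0}=S'_{i,0}=0$. After the batch, generate $b_k$ artificial rewards from the law of $b_k$ i.i.d.\ unit-variance Gaussians conditioned to have sum $S'_{i,k}-S'_{i,k-1}$. This law does not depend on their mean.

At a free state, continue the simulation of $\pi$ until it requests a reward that has not yet been generated, and choose the corresponding arm. Such a request occurs because fewer than $T$ rewards have been generated. Let $x^\pi$ be the occupancy of this strategy.

For the analysis, generate in advance the batches of every arm until its count reaches $T$. Let $\cE_0$ be the event that all of them are regular, so that $\Pp(\cE_0^c)\le3H\delta$. Put
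\[
d_{i,k}=S_{i,k}-S_{i,k-1}-b_k\theta_i,\qquad d'_{i,k}=S'_{i,k}-S'_{i,k-1}-b_k\theta_i .
\]
The array $S'$ determines $S$. By \eqref{eq:trans}, its law restricted to $\cE_0$ has density at most $\prod_{i,k}\varphi_{\sigma^2b_k}(d_{i,k})$. The partial sums of real rewards have density $\prod_{i,k}\varphi_{b_k}(d'_{i,k})$ at the same point. Since $h_k$ is nondecreasing, $|d'_{i,k}-d_{i,k}|\le h_k$. On $\cE_0$ we also have $|d_{i,k}|\le\ell\sqrt{b_k}$. So the logarithm of the ratio of corresponding factors is at most
\[
\frac{(d'_{i,k})^2-d_{i,k}^2}{2b_k}+\frac{(1-\sigma^{-2})\,d_{i,k}^2}{2b_k}\le\ell^{-7}+\frac{\ell^{-16}}2+\frac{\ell^{-12}}2\le2\ell^{-7}.
\]
There are at most $H$ factors, and $\exp(2H\ell^{-7})\le1+\gamma$. Thus the law of the artificial rewards, restricted to $\cE_0$, is at most $1+\gamma$ times the law of real rewards. Let $p_i$ be the number of selections of arm $i$ when $\pi$ is run for all $T$ steps on the artificial rewards. Then
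\begin{equation}\label{eq:dom}
\E\Big[\mathbf 1_{\cE_0}\sum_ip_i\Delta_i\Big]\le(1+\gamma)R(\pi,\theta).
\end{equation}

Work on $\cE_0$, and let $r_{\rm end}$ be the value of $r$ at the terminal state. Suppose arm $i$ is chosen at a free state where its count is $n$. Then $p_i\ge n+1$, and its new count is at most $(1+\gamma)(n+1)$. So the batches chosen at free states contribute at most $(1+\gamma)\sum_ip_i\Delta_i$ to $r_{\rm end}$.

Batches under rule (i) contribute nothing, since the only active arm is a best arm. Consider a batch under rule (ii), on an arm with count $m=m(s)$. By Lemma \ref{lem:reg}(b), it contributes at most $6\ell^3b(m)/\sqrt{m+1}$. By the rule and Lemma \ref{lem:reg}(a), we have $\sqrt{m+1}<\ell^{-6}r_{\rm end}$. Since $b(m)\le m+1$,
\[
\frac{b(m)}{\sqrt{m+1}}\le(1+\sqrt2)\big(\sqrt{m+b(m)}-\sqrt m\big),\qquad \sqrt{m+b(m)}\le\sqrt2\,\ell^{-6}r_{\rm end}.
\]
Telescoping for each arm, these batches contribute at most $24L\ell^{-3}r_{\rm end}\le\gamma r_{\rm end}$ in total. Therefore, on $\cE_0$,
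\[
F\le\frac{r_{\rm end}}{1-4\gamma}\le\frac{1+\gamma}{(1-4\gamma)(1-\gamma)}\sum_ip_i\Delta_i .
\]
The proposition follows from \eqref{eq:dom} and the bound $F\le T$ on $\cE_0^c$.
\end{proof}

The second proposition counts the states at which there is something to learn. It is the source of formula \eqref{eq:P}.

\begin{proposition}\label{prop:count}
Let $\Theta$ have at most $M$ elements, each with gap at least $\Delta$. Let $\mathcal S$ be the set of free states that are consistent with some element of $\Theta$. Then
\[
\sum_{s\in\mathcal S}\frac T{\rho(s)}\le\ell^{O(L)}P(T,M,\Delta).
\]
\end{proposition}

\begin{proof}
We claim that for every $\rho_0\ge1$,
\begin{equation}\label{eq:count}
|\{s\in\mathcal S:\rho(s)<2\rho_0\}|\le\ell^{O(L)}\min\big\{M,\sqrt T\rho_0^{(L-2)/2}\big\}.
\end{equation}
There are at most $(2H)^L$ choices of $(n,A)$, so fix one and count the vectors $S$. If $n_i=0$, then $S_i=0$. If $n_i\ge1$, the last batch of arm $i$ had size at least $\gamma n_i/3$. The possible values of $\hat\mu_i$ are then at least $\ell^{-10}/\sqrt{n_i}$ apart.

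Consistency with a given $\theta$ confines $\hat\mu_i$ to an interval of length $2\ell^3/\sqrt{n_i}$, which contains $\ell^{O(1)}$ possible values. This proves the first bound in \eqref{eq:count}.

For the second bound, let $a$ be an arm with the largest count. Since $\theta_a\in[0,1]$, the sum $S_a$ has at most $\ell^{O(1)}\sqrt T$ possible values. For every arm $i$ with $n_i\ge1$, the definitions and Lemma \ref{lem:reg}(a) give
\[
|\hat\mu_i-\lmu|\le\frac{\ell^3}{\sqrt{n_i}}+(\lmu-U_i^+)_+\le\frac{\ell^3}{\sqrt{n_i}}+\min\Big\{1,\frac{c(s)}{n_i}\Big\}.
\]
The right side is decreasing in $n_i$. Applying the inequality to both $i$ and $a$, we get
\[
\sqrt{n_i}\,|\hat\mu_i-\hat\mu_a|\le2\ell^3+2\min\Big\{\sqrt{n_i},\frac{c(s)}{\sqrt{n_i}}\Big\}.
\]
The last minimum is at most $\sqrt{c(s)}\le\ell^3\sqrt{2\rho_0}$. So, given $S_a$, each other coordinate has at most $\ell^{O(1)}\sqrt{\rho_0}$ possible values.

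Active arms have fewer. Since $s$ is free, an active arm $i$ with $n_i\ge1$ satisfies $c(s)\le\ell^6\sqrt{m(s)+1}\le\ell^6\sqrt{2n_i}$. The minimum is then at most $2\ell^6$, and $S_i$ has only $\ell^{O(1)}$ possible values. As $|A|\ge2$, some active arm differs from $a$. This proves \eqref{eq:count}.

A state $s\in\mathcal S$ has two active arms, so Lemma \ref{lem:reg}(b) gives $\Delta\le\omega(s)$. Hence
\[
\rho(s)\le\sqrt{m(s)+1}\le\min\{\sqrt T,\,6\ell^3/\Delta\}.
\]
Divide $\mathcal S$ into $O(\ell)$ classes $\rho_0\le\rho(s)<2\rho_0$, where $\rho_0$ is a power of $2$. By \eqref{eq:count}, a class with $\rho_0\le1/\Delta$ contributes at most $\ell^{O(L)}P$. For a nonempty class with $\rho_0>1/\Delta$, compare with $\rho=1/\Delta$ in \eqref{eq:P}. This loses a further factor of at most $(6\ell^3)^{L/2}$.
\end{proof}

The third proposition analyzes one probe. If user $j$ is a probe, let $g_j$ be the resulting increment of $G$. With $\cK$ taken before its update, define
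\[
W_j=\sum_{k:\,s_k\notin\cK}\frac T{\rho(s_k)},\qquad Q_j=\sum_{k:\,s_k\in\cK}\lambda_{s_k}Z_k^2 .
\]
For the other users, $g_j$, $W_j$ and $Q_j$ are zero.

\begin{proposition}\label{prop:probe}
Let $\E_j$ denote expectation given the history before user $j$ and given that this user is a probe. For every $y\in\cX$,
\begin{align}
\E_j\langle x_j-y,g_j\rangle&\ge J(x_j,\theta^j)-J(y,\theta^j)-2\ell^{11}\E_j[W_j]-T^{-2},\label{eq:bias}\\
\E_j[Q_j]&\le\gamma\big(1+J(x_j,\theta^j)\big)+\ell^{11}\E_j[W_j].\label{eq:var}
\end{align}
\end{proposition}

\begin{proof}
Write $\theta=\theta^j$. Fix $\cK$ and $Y_0$, and suppose for now that the main run uses an arbitrary $x\in\cX$. Define $D_k$, $\beta_k$, $Z_k$ and $W_j$ from this run as before. Put $\Sigma=\sum_{k:s_k\in\cK}Z_k$, and write $\E^x$ for the expectation.

Given the terminal state, $Y$ is an average of $t_0$ i.i.d.\ variables with mean $\mu^*-F/T$. They are sub-Gaussian with variance proxy $5/4$. Let $\cE$ be the event that the main run is regular and
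\[
|T(\mu^*-Y)-F|\le\ell^2\sqrt T .
\]
Since $\ell^2/\sqrt T\ge\ell/\sqrt{t_0}$, we have $\Pp(\cE^c)\le3H\delta+2e^{-2\ell^2/5}\le4H\delta$.

\emph{Step 1: the size of the increments.} On $\cE$, Lemma \ref{lem:reg}(a) and (b) give
\begin{equation}\label{eq:V}
|V_k-\mu^*|\le\min\{|Y_0-\mu^*|,\ \omega(s_k)\}\qquad(k\le q).
\end{equation}
Hence $|D_k|\le12\ell^3e(s_k)$ for $k<q$. For $k=q$, Lemma \ref{lem:reg}(c) and \eqref{eq:e} give $|D_q|\le(6\ell^3+10\ell^6+\ell^2)e(s_q)$. In all cases,
\begin{equation}\label{eq:range}
|D_k|\le\ell^7e(s_k)\le\frac{\ell^7T}{\rho(s_k)},\qquad 0\le\beta_k\le\ell^{11}e(s_k)\le\frac{\ell^{11}T}{\rho(s_k)} .
\end{equation}
So on $\cE$ the projection defining $Z_k$ has no effect, and $Z_k=D_k-\beta_k$. Also $\sum_k\beta_k\le\ell^{11}W_j$, by \eqref{eq:e}.

\emph{Step 2: their sum.} Since $s_1=s_\varnothing$, we have $V_1=Y_0$ and $\sum_kD_k=T(Y_0-Y)$. We claim that on $\cE$,
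\begin{equation}\label{eq:sand}
T(Y_0-Y)-2\ell^{11}W_j\ \le\ \Sigma\ \le\ T(Y_0-Y).
\end{equation}
If all $s_k$ lie in $\cK$, both inequalities are equalities. Otherwise let $s_f$ be the first one outside $\cK$. Then $f\ge2$, and $\beta_{f-1}=\ell^{11}e(s_f)$ is among the bonuses subtracted in $\Sigma$. The terms $D_k$ omitted from $\Sigma$ all have $k\ge f$. By \eqref{eq:range}, their absolute values sum to at most $H\ell^7e(s_f)=\beta_{f-1}$. This proves \eqref{eq:sand}.

We always have $|\Sigma|\le H\ell^{16}T$ and $\E^x(Y_0-Y)^2\le4$. By the Cauchy--Schwarz inequality, $\cE^c$ therefore contributes $O(\ell^2T^{-4})$ to the expectations of $|\Sigma|$ and $T|Y_0-Y|$. Moreover, $\E^x[T(\mu^*-Y)]$ differs from $J(x,\theta)$ only because of failures, and so by at most $3H\delta T$. Thus
\begin{equation}\label{eq:mean}
-2\ell^{11}\E^x[W_j]-T^{-3}\ \le\ \E^x[\Sigma]-J(x,\theta)-T(Y_0-\mu^*)\ \le\ T^{-3}.
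\end{equation}

\emph{Step 3: proof of \eqref{eq:bias}.} Suppose arm $i$ is chosen at $s\in\cK$. The corresponding $Z_k$ depends only on $s$ and on the next free state, or on $s$ and $Y$ if there is no further free state. The strategy makes no choice in between. So the conditional mean $z(s,i)$ of $Z_k$ depends neither on the strategy nor on the path that led to $s$.

The regularizer ensures that $x_j(s,i)>0$ for $s\in\cK$. By Lemma \ref{lem:lin},
\[
\E_j[g_j(s,i)\mid Y_0]=\Lambda_\theta(s)\,z(s,i)\qquad(s\in\cK),
\]
and $g_j$ vanishes at other states. Using the lemma again, $\E_j[\langle x,g_j\rangle\mid Y_0]=\E^x[\Sigma]$ for every $x\in\cX$. Apply the left inequality in \eqref{eq:mean} to $x_j$ and the right one to $y$, and subtract. The term $T(Y_0-\mu^*)$ cancels. Averaging over $Y_0$ gives \eqref{eq:bias}.

\emph{Step 4: proof of \eqref{eq:var}.} Let $F_0=(T/t_0)\sum_{t\le t_0}\Delta_{a(t)}$ be the rescaled regret of the first run. Then $\E_j[F_0]\le\ell^2J(x_j,\theta)$. The average noise in that run is $\mathcal N(0,1/t_0)$. Hence
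\[
\cE'=\cE\cap\{T|Y_0-\mu^*|\le F_0+\ell^2\sqrt T\}
\]
has probability at least $1-5H\delta$. On $\cE'$, \eqref{eq:V} gives $|D_k|\le(2F_0+F)+2\ell^2\sqrt T$ for every $k$. So $|D_k|$ is at most twice the larger of these two terms. Combining this with \eqref{eq:range},
\[
D_k^2\le2(2F_0+F)\frac{\ell^7T}{\rho(s_k)}+16\ell^4T .
\]
Lemma \ref{lem:reg}(a) gives $\rho(s_k)\le1+r(s_k)\le1+F$. Therefore
\[
\lambda_{s_k}D_k^2\le4\ell^{-9}(1+F_0+F),\qquad \lambda_{s_k}\beta_k^2\le\ell^{-5}\beta_k .
\]
Since $Z_k^2\le2D_k^2+2\beta_k^2$ and $q\le H$, on $\cE'$ we obtain
\[
Q_j\le8\ell^{-5}(1+F_0+F)+\ell^{11}W_j .
\]
The first term has expectation at most $16\ell^{-3}(1+J(x_j,\theta))$. Outside $\cE'$ we use $Q_j\le H\ell^{16}T$, which contributes at most $T^{-8}$. This proves \eqref{eq:var}.
\end{proof}

We can now combine the three propositions.

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $\Phi_j$ be the objective minimized by $x_j$, and let $\cK_j$ be the set used in it. Define $\Phi_{N+1}$, $x_{N+1}$ and $\cK_{N+1}$ in the same way after the last user. For $s\in\cK_j$, put $\zeta_{s,i}=x_{j+1}(s,i)/x_j(s,i)$. The regularizer only increases with $j$. Together with the first-order optimality of $x_j$, this gives
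\begin{align*}
\Phi_{j+1}(x_{j+1})&\ge\Phi_j(x_{j+1})+\langle x_{j+1},g_j\rangle\\
&\ge\Phi_j(x_j)+\langle x_j,g_j\rangle+\sum_{s\in\cK_j}\sum_i\frac{\zeta_{s,i}-1-\log\zeta_{s,i}}{\lambda_s}+\sum_{k:\,s_k\in\cK_j}Z_k(\zeta_{s_k,i_k}-1),
\end{align*}
where the last sum is empty if user $j$ is not a probe. For $|\lambda Z|\le1/2$,
\[
\inf_{\zeta>0}\Big\{\frac{\zeta-1-\log\zeta}\lambda+Z(\zeta-1)\Big\}=\frac{\log(1+\lambda Z)-\lambda Z}\lambda\ge-\lambda Z^2 .
\]
So the last two sums total at least $-Q_j$. Sum over $j$, and use $\Phi_1\ge0$ and $\Phi_{N+1}(x_{N+1})\le\Phi_{N+1}(y)$. For every $y\in\cX$ we get
\begin{equation}\label{eq:ftrl}
\sum_{j=1}^N\langle x_j-y,g_j\rangle\le\psi_{\cK_{N+1}}(y)+\sum_{j=1}^NQ_j .
\end{equation}

Fix a policy $\pi$. For each coordinate $(s,i)$ choose a point of $\cX$ that attains $\bar x(s,i)$, and let $x^\circ$ be the average of these points. Put $y=(1-T^{-3})x^\pi+T^{-3}x^\circ$. Then $\bar x(s,i)/y(s,i)\le T^{2L+3}$ for all $(s,i)$, and so
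\[
\psi_{\cK_{N+1}}(y)\le\ell^{18}W,\qquad\text{where}\quad W=\sum_{s\in\cK_{N+1}}\frac T{\rho(s)}\ \ge\ \sum_jW_j .
\]
Let $\cJ=\E\sum_jJ(x_j,\theta^j)$ and $\cJ_y=\sum_jJ(y,\theta^j)$. Each user is a probe with probability $\gamma$, independently of the past. Taking expectations in \eqref{eq:ftrl} and using Proposition \ref{prop:probe},
\[
\gamma(\cJ-\cJ_y-NT^{-2})-2\ell^{11}\E[W]\le\ell^{18}\E[W]+\gamma^2(N+\cJ)+\ell^{11}\E[W].
\]
Hence
\begin{equation}\label{eq:J}
(1-\gamma)\cJ\le\cJ_y+2\gamma N+2\ell^{20}\E[W].
\end{equation}

By Proposition \ref{prop:sim} and the linearity of $J$,
\[
\cJ_y\le(1+8\gamma)\sum_jR(\pi,\theta^j)+2NT^{-2}.
\]
A regular main run adds to $\cK$ only states consistent with the parameter of its user. An irregular main run occurs with probability at most $3H\delta$ and increases $W$ by at most $HT$. So Proposition \ref{prop:count} gives
\[
\E[W]\le\ell^{O(L)}P(T,M,\Delta)+NT^{-8}.
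\]
Finally, a probe consists of two runs of $x_j$ and any other user receives one, so $\E[\Reg]\le(1+\gamma)\cJ$. Substituting these bounds into \eqref{eq:J} and taking the infimum over $\pi$,
\[
\E[\Reg]\le(1+11\gamma)\OPT+3\gamma N+\ell^{O(L)}P(T,M,\Delta).
\]
Since $11\gamma\le1/\ell$, the theorem follows.
\end{proof}

\section{Conclusion and Future Work}

We showed that the advantage of a finite parameter set can be obtained without knowing the set, at a one-time price that we determined up to logarithmic factors. For a fixed set with empty confusion sets, the coefficient of $\log T$ in the regret per user decreases linearly in $\log N/\log T$. The regret per user becomes bounded at about $T$ users.

The factor $(\log T)^{O(L)}$ makes UP-FTRL a theoretical algorithm, and we have not tested it numerically. The main open question is the correct dependence of the price on the number of arms. Our rounding step uses Gaussian rewards, so other reward families and finitely parameterized Markov decision processes also remain to be treated.

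\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:lin}}

\begin{proof}
By Poisson summation, for every real $u$,
\[
\sum_{z\in h\mathbb Z}h\,\varphi_{\ell^{-14}b}(z-u)=1+2\sum_{k\ge1}e^{-2\pi^2k^2\ell^2}\cos(2\pi ku/h)\in[1-\delta,1+\delta].
\]
This gives the first claim. Each count has at most $H$ values and each sum has at most $4T\ell^8+1$ values. So there are at most $T^{2L}$ pairs $(s,i)$.

Let $p_0$ be the transition kernel between states under the parameter $0$. Every occupancy is nonnegative and satisfies
\[
\sum_ix(s,i)=\mathbf 1\{s=s_\varnothing\}+\sum_{s',i'}x(s',i')\,p_0(s\mid s',i')
\]
at each non-terminal state. Conversely, take a nonnegative solution $x$. Choose arms with probabilities proportional to $x(s,\cdot)$, and arbitrarily where this vector is zero. Induction on $t(s)$ shows that this strategy has occupancy $x$. So $\cX$ is the polytope defined by these equations.

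By \eqref{eq:trans}, the probability of a transition under $\theta$ equals its probability under $0$ multiplied by
\[
\exp\big(\sigma^{-2}(\theta_i(z-S_i)-b\theta_i^2/2)\big).
\]
Along any path from $s_\varnothing$ to $s$, these factors multiply to $\Lambda_\theta(s)$. The probabilities of the strategy's choices along the path do not depend on $\theta$. Summing over paths gives $x(s,i)\Lambda_\theta(s)$. Finally, $F$ is determined by the last transition of the run. Hence $\E_\theta[F]$ is a linear combination of these probabilities, with coefficients that do not depend on the strategy.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:reg}}

\begin{proof}
A rounding fails with probability at most $2\delta$. By \eqref{eq:trans} and the monotonicity of the Gaussian density on each half-line, a deviation larger than $\ell\sqrt b$ has probability at most $\Pp(|\mathcal N(0,\sigma^2b)|>\ell\sqrt b-h)\le\delta$.

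After regular batches, the Cauchy--Schwarz inequality gives $|S_i-n_i\theta_i|\le\ell\sqrt{Hn_i}=\ell^3\sqrt{n_i}$. Hence $|S_i|\le2T$ and $U_i^-\le\theta_i\le U_i^+$. A best arm $i$ then has $U_i^+\ge\mu^*\ge\lmu$ and is never removed. So a regular run does not fail and its states are consistent. The same inequalities prove (a).

Part (b) is trivial if $m=m(s)=0$, so let $m\ge1$. Considering the active arm that attains $\umu$ gives $\umu-\lmu\le2\ell^3/\sqrt m$. An active arm $i$ has $U_i^+\ge\lmu$, so $\theta_i\ge\lmu-2\ell^3/\sqrt m$. Therefore $\Delta_i\le4\ell^3/\sqrt m\le\omega(s)$.

For (c), every arm with $n_i\ge1$ at $s$ satisfies
\[
\Delta_i\le\min\{1,\umu-\lmu\}+(\lmu-U_i^+)_++2\ell^3/\sqrt{n_i}.
\]
Since $s$ is free, $c(s)\le\ell^6\sqrt{m(s)+1}\le\ell^6e(s)$. Hence
\[
r(s)\le T\omega(s)+c(s)+2\ell^3\sqrt{LT}\le2\ell^6e(s).
\]
The batch chosen at $s$ adds at most $1+r(s)$ to $r$. All later batches use arms that are active at $s$, so they add at most $T\omega(s)$. Thus $r\le5\ell^6e(s)$ at the terminal state, and $F\le10\ell^6e(s)$.
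\end{proof}

\subsection*{Proof of Theorem \ref{thm:low}}

We use the following standard inequality \cite[Theorem 14.2 and Lemma 15.1]{LS20}. For any policy, any parameters $\theta,\theta'$ and any event $E$ determined by the $T$ steps,
\begin{equation}\label{eq:BH}
\Pp_\theta(E)+\Pp_{\theta'}(E^c)\ge\frac12\exp\Big(-\sum_i\E_\theta[n_i(T)]\,\frac{(\theta_i-\theta'_i)^2}2\Big),
\end{equation}
where $n_i(T)$ is the number of selections of arm $i$.

\begin{proof}
Let $\rho$ attain the maximum in \eqref{eq:P}, and put
\[
g=\min\{1/4,\ \ell^2/\rho\},\qquad t_1=\lfloor T/\ell\rfloor,\qquad t_2=\lfloor1/g\rfloor,\qquad p=\ell^{-2},\qquad f=\frac{\ell^3}{g^2T}.
\]
Then $g\ge\Delta$, $g\ge1/(4\rho)$, $g^2T\ge\ell^4$, $f\le1/\ell$ and $t_2\ge\rho/(2\ell^2)$.

\emph{The population.} A \emph{cell} specifies the means of all arms except arm $2$. The mean $\theta_1$ lies on a grid of spacing $4\ell/\sqrt{t_1}$ in $[1/2,3/4]$. The means $\theta_3,\dots,\theta_L$ lie on a grid of spacing $4\ell/\sqrt{t_2}$ in $[0,1/4]$. These grids are nonempty, and have at least $\sqrt{t_1}/(16\ell)$ and $\sqrt{t_2}/(16\ell)$ points respectively. So we can select $K$ cells with
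\[
1\le K\le M/2,\qquad K\ge\ell^{-O(L)}\min\{M,\sqrt T\rho^{(L-2)/2}\}.
\]
Each cell has a \emph{common} type with $\theta_2=\theta_1-g$ and a \emph{rare} type with $\theta_2=\theta_1+g$. All $2K$ types have gap $g$.

Declare each cell \emph{mixed} independently with probability $p$. Let $N=\lfloor K/(2f)\rfloor\ge K/(4f)$. Each user independently receives a uniformly random cell and is \emph{flagged} with probability $f$. A user has the rare type of her cell if she is flagged and the cell is mixed. Otherwise she has the common type. Every resulting sequence lies in $\cU(M,\Delta)$.

\emph{The benchmark.} Consider the following policy, which knows the mixed cells. It selects arm $1$ for $t_1$ steps and each of the arms $3,\dots,L$ for $t_2$ steps. It then identifies the cell by rounding the empirical means to the grids. If the cell is mixed, it selects arm $2$ for $\lceil\ell^2/g^2\rceil$ steps, and it stays with arm $2$ if the empirical mean exceeds the cell's value of $\theta_1$. In all other cases it finishes with arm $1$. The sampling takes fewer than $T$ steps.

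The probability of any wrong decision is at most $2Le^{-2\ell^2}+e^{-\ell^2/2}\le1/T$. Averaging over the construction, the regret per user is at most
\[
(L-2)t_2+pf\,g\,t_1+p\,g\,\lceil\ell^2/g^2\rceil+1\le(L+2)/g .
\]
Hence $\E[\OPT+N]\le(L+3)N/g$.

\emph{The learner.} Fix a user $j$. With probability at least $1-Nf/K\ge1/2$, no earlier user in her cell was flagged. Condition on this event, on her cell, and on the entire earlier interaction. The earlier types do not depend on whether her cell is mixed, so she is rare with conditional probability $pf$.

Under this conditioning the algorithm acts on her as a policy. Let $R_0$ and $R_1$ be its regrets under the common and the rare type. Let $u$ be $2g^2$ times the expected number of selections of arm $2$ under the common type. Then $R_0\ge u/(2g)$. By \eqref{eq:BH} with $E=\{n_2(T)\ge T/2\}$, we also have $R_0+R_1\ge(gT/4)e^{-u}$. Since $pf\le1/4$ and $pfg^2T=\ell$,
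\[
(1-pf)R_0+pfR_1\ \ge\ \frac{R_0}2+pf(R_0+R_1)\ \ge\ \frac{u+\ell e^{-u}}{4g}\ \ge\ \frac{\log\ell}{4g}.
\]
Summing over the users gives $\E[\Reg]\ge N\log\ell/(8g)$. For $T$ large in terms of $L$ and $C$, it follows that
\[
\E\big[\Reg-C(\OPT+N)\big]\ge\frac Ng\ge\frac{KgT}{4\ell^3}\ge\frac{KT}{16\rho\ell^3}\ge\ell^{-O(L)}P(T,M,\Delta).
\]
The left side is an average over sequences, so at least one sequence satisfies the inequality.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:few}}

In this proof, implicit constants may depend on $\alpha$ and on the parameters involved.

\begin{proof}[Proof of (a)]
Define a policy $\pi_T$ as follows. Draw $j$ uniformly from $\{1,\dots,N\}$, simulate the algorithm on $j-1$ users drawn from $\nu$, and serve the real user as the $j$th. Then
\[
\E[\Reg]=N\sum_{\theta\in\Theta}\nu(\theta)R(\pi_T,\theta).
\]
Uniform goodness gives $R(\pi_T,\theta')\le T^{o(1)}$ for $\theta'\in\Theta$. For any other $\theta'\in(0,1)^L$ with positive gap, uniform goodness on $\Theta\cup\{\theta'\}$ gives $R(\pi_T,\theta')\le T^{\alpha+o(1)}$, because the regret of one user is at most the total regret.

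Fix $\theta\in\Theta$ and let $w_i=\E_\theta[n_i(T)]/\ell$ under $\pi_T$. If $a^*(\theta')\ne a^*(\theta)$, then \eqref{eq:BH} with $E=\{n_{a^*(\theta)}(T)\le T/2\}$ gives
\[
R(\pi_T,\theta)+R(\pi_T,\theta')\ge\Omega\big(T^{\,1-\sum_iw_i(\theta_i-\theta'_i)^2/2}\big).
\]
Taking $\theta'\in B(\theta)$ gives the second constraints in \eqref{eq:LP}, up to $o(1)$. Next, obtain $\theta'$ from $\theta$ by raising a suboptimal coordinate $i$ to $\mu^*(\theta)+\eta<1$, where $\eta>0$. This gives $w_i(\Delta_i(\theta)+\eta)^2/2\ge1-\alpha-o(1)$. As $\eta$ is arbitrary, $(1+o(1))w$ is feasible for \eqref{eq:LP}. Hence $R(\pi_T,\theta)\ge(\kappa_\alpha(\theta)-o(1))\ell$, which proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
The algorithm keeps a list of vectors. To \emph{survey} a user means to select each arm $\lceil\ell^4\rceil$ times, append the vector of these empirical means to the list, and use its best arm for the remaining steps. A user is surveyed on arrival if the list is empty, and otherwise with probability $\ell^{-5}$. Put $\varepsilon=\ell^{-1/4}$. Every other user is served as follows, for as long as time remains.
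\begin{enumerate}
\item Select each arm $\lceil\sqrt\ell\rceil$ times. Let $\hat\theta$ be the list entry nearest to the empirical means, and let $a$ be its best arm.
\item Let $w$ solve \eqref{eq:LP} for $\hat\theta$. In place of the confusion set, use the list entries whose best arm is not $a$ and whose $a$th coordinate is within $2/\ell$ of $\hat\theta_a$. Select arm $a$ for $\tau_a=\lceil\ell^4\rceil$ steps, and each arm $i\ne a$ for $\tau_i=\lceil(1+\sqrt\varepsilon)w_i\ell\rceil$ steps.
\item If every empirical mean from step 2 is within $\varepsilon$ of the corresponding coordinate of $\hat\theta$, \emph{accept} and use arm $a$ for the remaining steps. Otherwise survey the user.
\end{enumerate}

A survey has an error larger than $1/\ell$ in some coordinate with probability at most $2Le^{-\ell^2/2}$. The total expected regret incurred after such an error is $o(1)$. So consider a user who arrives when the list contains no such error.

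For large $T$, each entry is then within $1/\ell$ of a unique element of $\Theta$, which has the same best arm. Call these elements \emph{listed}. Let $\hat\theta$ correspond to $\theta$. The entries used in step 2 are exactly those that correspond to elements of $B(\theta)$, and the coefficients of the program have errors $O(1/\ell)$. So $1+O(1/\ell)$ times an optimal solution for $\theta$ is feasible. It follows that the $w_i$ are bounded above and below by positive constants, and that
\[
\sum_{i\ne a}w_i\Delta_i(\theta)\le\kappa_\alpha(\theta)+o(1).
\]
Up to errors $O(1/\ell)$, the vector $w$ also satisfies the first constraints in \eqref{eq:LP} for $\theta$, and the second ones for every listed $\theta'\in B(\theta)$. Apart from the acceptance of a wrong arm, any user costs $O(\ell^4)$.

We now bound the cost of a wrong acceptance. Suppose the user has parameter $\theta'$ with $a^*(\theta')\ne a$. Given $\hat\theta$, the probability of acceptance is at most
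\[
\exp\Big(-\frac12\sum_i\tau_i\big(|\theta'_i-\hat\theta_i|-\varepsilon\big)_+^2\Big).
\]
If $\theta'_a\ne\theta_a$, the term $i=a$ makes this at most $1/T$. Otherwise $\theta'\in B(\theta)$, and the absolute value of the exponent is at least
\[
(1+\sqrt\varepsilon)\,\ell\,\Big(\sum_{i\ne a}w_i(\theta_i-\theta'_i)^2/2-O(\varepsilon)\Big).
\]
This is at least $\ell$ if $\theta'$ is listed. In every case it is at least $(1-\alpha)\ell+\sqrt\ell$, because $\theta'_i-\theta_i>\Delta_i(\theta)$ for $i=a^*(\theta')$. The expected cost of a wrong acceptance is therefore at most $1$ for a listed parameter, and at most $1+Ne^{-\sqrt\ell}$ for an unlisted one.

In expectation, at most $|\Theta|\ell^5$ users arrive before their parameter has been surveyed. Together they cost $O(\ell^9+\ell^5Ne^{-\sqrt\ell})=o(N)$.

Finally, consider a user with a listed parameter $\theta$. A survey on arrival costs $o(1)$ in expectation, and step 1 costs $O(\sqrt\ell)$. With probability $1-e^{-\Omega(\sqrt\ell)}$, step 1 selects an entry corresponding to $\theta$ and step 3 accepts it. In that case step 2 costs at most $(\kappa_\alpha(\theta)+o(1))\ell$. The other cases contribute at most $1+O(\ell^4e^{-\Omega(\sqrt\ell)})$. Summing over the users proves (b).
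\end{proof}

\end{document}
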